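# Making Linear Classification Tolerant to Arbitrary Label Noise in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the 0–1 risk of a linear classifier tolerates label noise. However, for general distributions on $\mathbb R^d$, the known ways of matching this risk take time exponential in $d$ or in the inverse margin. We show that hinge risk minimization over suitable data-dependent features matches, to any fixed accuracy, the best linear classifier of margin $\gamma$ in time $2^{\tilde O(\sqrt d\,\log(2/\gamma))}$. The feature distribution and the label noise are arbitrary. On the Boolean cube we obtain time $2^{\tilde O(\sqrt d)}$ for polynomially bounded integer weights and $2^{\tilde O(d^{3/4})}$ for unrestricted weights, where the best published bound is $2^{O(d/\log\log d)}$. The same bounds hold for any Boolean function of a fixed number of linear classifiers.

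## 1. Introduction

Training labels are often wrong, and the chance of an error usually depends on the example. A learning method is noise tolerant if, from such data, it finds a classifier that is accurate on noise-free data. Ghosh, Manwani and Sastry [1], extending [2], showed that symmetric losses such as the 0–1 and ramp losses have this property under uniform noise. They also treated non-uniform noise when the classes are separable.

These losses are not convex. As [1] points out, minimizing them is hard, and no efficient learnability result was available under non-uniform noise. Polynomial time has since been ruled out under cryptographic assumptions, even for linear classifiers [6]. What remains is to determine how much of the cost of exhaustive search is necessary.

We show that the exponent can be reduced from $d$ to about $\sqrt d$ whenever the margin is at least inverse polynomial, with no model of the noise at all. The learner builds features from unlabeled data and then solves one convex problem.

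Section 2 reviews earlier work and Section 3 states the problem. Section 4 contains the theorems and their proofs. Section 5 lists what remains open.

## 2. Prior Work

### 2.1 Restricted Noise

Linear classifiers are learnable in polynomial time under uniform noise [3]. If the noise rate varies but is at most $\eta<1/2$, polynomial time suffices for error $\eta+\epsilon$ on noisy data [4, 5]. This does not make the noise-free error small, and reaching the optimal error is hard [6].

### 2.2 Arbitrary Noise

With arbitrary labels, polynomial time is again unlikely to suffice [7]. Polynomial regression succeeds under special distributions such as the Gaussian [8]. For general distributions, kernel methods take time $2^{\tilde O(1/\gamma)}$ at margin $\gamma$ [9]. This is no better than exhaustive search once $\gamma\le1/d$. Disjunctions can be learnt in time $2^{\tilde O(d^{1/3})}$ by partitioning the data and fitting polynomials [10].

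Two results are closest to ours. Esfandiari and Hajiaghayi [11] handle arbitrary labels on $\{0,1\}^d$ in time $2^{O(d/\log\log d)}$, even for many linear classifiers and very small excess error. Alman, Patel and Servedio [12] learn functions of $k$ linear classifiers on $\mathbb R^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$ from noise-free labels. At fixed accuracy, we improve the exponent of [11] by a power of $d$. We also attain the exponent of [12] under arbitrary noise, given an inverse quasi-polynomial margin.

Several of our tools are borrowed.

- Gaussian observations and the log-determinant potential come from stochastic localization [13, 14].
- Third moments were linked to the normality of inner products in [15].
- Reweightings of cost about $\sqrt d$ appear in [12, 16, 17].
- Outlier removal for integer data goes back to [3, 18].
- Our sampling step is that of [19], and our rounding step is that of [8].

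The main new ingredient is Lemma 7. It shows that a linear function either rarely takes values near zero or has its variance reduced by about $\sqrt d$ bits of information.

## 3. Problem Statement

### 3.1 Risk Minimization

Examples $(x,y)\in\mathcal X\times\{\pm1\}$ are drawn iid from an unknown distribution, where $\mathcal X\subset\mathbb R^d$ and $d\ge2$. The risk of a classifier $h$, which may be randomized, is $R(h)=\Pr[h(x)\ne y]$. A linear classifier is the sign of $f(x)=\langle w,x\rangle+w_0$, with $\operatorname{sign}0=1$. We write $|\cdot|$ for the Euclidean norm and consider two settings.

* **Real features.** $\mathcal X$ is the unit ball, $|w|\le1$, and a margin $\gamma\in(0,1]$ is given.
* **Integer features.** $\mathcal X=\mathbb Z^d\cap[-2^b,2^b]^d$ with $1\le b\le\sqrt d$. The weights are arbitrary reals, and $\gamma=0$.

For $\Gamma:\{\pm1\}^k\to\{\pm1\}$ and such functions $f_1,\dots,f_k$, the margin risk is
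$$\Pr\big[\Gamma(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_k(x))\ne y\ \text{ or }\ \min_i|f_i(x)|<\gamma\big].$$
Let $\mathrm{OPT}$ be its infimum. For integer features this is the ordinary optimal risk.

Time is measured in real arithmetic operations. We allow exponentials, eigendecompositions and Gaussian sampling at polynomial cost.

### 3.2 Noise Tolerance

Suppose the true label is $\operatorname{sign}f^*(x)$ and is flipped with probability $\eta_x\le\eta_{\max}<1/2$. The learner tolerates this noise if it can make $\Pr[h\ne\operatorname{sign}f^*]$ small. As in [1],
$$R(h)-R(\operatorname{sign}f^*)\ \ge\ (1-2\eta_{\max})\Pr[h\ne\operatorname{sign}f^*].\tag{1}$$
It therefore suffices to compete with the best classifier on the noisy data.

## 4. Noise Tolerance in Subexponential Time

For a constant $C$, put
$$K=\begin{cases}C\sqrt d\,\log^4 d\,\log(2/\gamma)&\text{for real features,}\\ C\,d^{3/4}\sqrt b\,\log^5d&\text{for integer features.}\end{cases}$$

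**Theorem 1.** *For every $\epsilon\in(0,1)$ and $k\ge1$ there are a constant $C$ and a learner with the following property. Its sample size, training time and prediction time are at most $2^K$. Under every distribution, its output satisfies $\mathbb E\,R(h)\le\mathrm{OPT}+\epsilon$.*

We derive this from a statement about unlabeled data. Call $\chi:X\to[-1,1]$ a *completion* of $f$ if $\chi=\operatorname{sign}f$ wherever $|f|\ge\gamma$. Let $\|\cdot\|_1$ denote the average absolute value over $X$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a constant $C$ and a randomized algorithm with the following property. Given a finite multiset $X\subset\mathcal X$, it outputs a family $\Phi$ of at most $2^K$ functions on $X$ in time $\mathrm{poly}(|X|,2^K)$. For each $f$ there are a completion $\chi$ and a random $g\in\operatorname{span}\Phi$ such that $\mathbb E\|g-\chi\|_1\le\epsilon$ and $\mathbb E|g(x)|\le1$ for all $x\in X$.*

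**Proof of Theorem 1.** Run $k$ independent copies of the algorithm of Theorem 2 with accuracy $\epsilon/(k2^k)$. Let $\Phi$ consist of all products with at most one factor from each copy.

Fix a comparator $(\Gamma,f_1,\dots,f_k)$ and extend $\Gamma$ multilinearly. Its coefficients have modulus at most 1. By independence and telescoping, $\Gamma(g_1,\dots,g_k)\in\operatorname{span}\Phi$ has expected distance at most $\epsilon$ from $\chi=\Gamma(\chi_1,\dots,\chi_k)$. The hinge loss $(1-y\chi(x))_+$ is at most 2, and it vanishes unless the comparator makes a margin error.

The learner stores $n$ labeled and $n-1$ unlabeled examples. It classifies a point $x$ as follows.

1. Build $\Phi$ on the multiset $X$ of these $2n-1$ points together with $x$.
2. Find $g\in\operatorname{span}\Phi$ that minimizes the hinge risk on the labeled points to within $\epsilon$, subject to $\sum_Xg^2\le(4n)^2$. Projected subgradient descent does this in polynomial time.
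3. Output $\operatorname{sign}(g(x)-\theta)$ for $\theta$ uniform in $[-1,1]$.

The element of the span closest to $\chi$ has $\|\cdot\|_1\le2$, so it is feasible in step 2. The error of step 3 at a labeled point, averaged over $\theta$, is half the ramp loss $\min(2,(1-yg)_+)$. Hence the expected training error exceeds the comparator's margin risk by at most $\epsilon$.

The family $\Phi$ depends symmetrically on the $2n$ points, and thresholds of its span have VC dimension at most $|\Phi|+1$. By symmetrization, the expected error on the other $n$ points exceeds the expected training error by $O(\sqrt{|\Phi|/n})$. By exchangeability, this is also the expected error at $x$. Take $n$ to be $\epsilon^{-2}$ times the bound on $|\Phi|$, and adjust $\epsilon$ and $C$. ∎

**Remark 1.** By (1), the expected noise-free error under non-uniform noise is at most
$$\frac{\epsilon+\Pr[|f^*(x)|<\gamma]}{1-2\eta_{\max}}.$$
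Repetition and validation turn all these expectations into high-probability bounds.

**Remark 2.** On the Boolean cube, polynomially bounded integer weights give an inverse polynomial margin after rescaling. Thus the bound $2^{\tilde O(\sqrt d)}$ applies to them. Also, after a random projection to $\tilde O(\gamma^{-2})$ dimensions, Theorem 1 recovers the $2^{\tilde O(1/\gamma)}$ bound of [9]. Any exponent below $1/2$ would therefore improve that bound too.

The rest of this section proves Theorem 2. If $|f|$ is rarely much smaller than its standard deviation, a polynomial of degree $O(\sqrt d)$ approximates its sign. We decompose $X$ into weighted pieces with this property. The decomposition depends on $f$, but so weakly that its pieces can be sampled without knowing $f$.

Put $\ell=\ln d$. Since $d$ serves only as an upper bound on dimension, we assume it is large in terms of $\epsilon$. Throughout, $G$ is a fresh standard Gaussian vector, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

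### 4.1 Protocols and Features

Let $P_0$ be uniform on $X$. A *protocol* uses $x\sim P_0$ and $f$ to generate a random sequence of messages $\pi$. It comes with a *reference rule* that generates messages knowing only $X$. Let $p(\pi|x)$ be the density of the protocol's law with respect to the reference. The *cost* of the protocol is $\mathbb E\ln p(\pi|x)$.

Each transcript determines a weight $L_\pi(x)\ge0$, initially 1, that does not involve $f$. The *current measure* is $F_\pi\propto L_\pi P_0$. The reference stops if $L_\pi$ vanishes identically.

We use four kinds of message, each with a *price*. All their parameters may depend on the earlier messages.

* **Command.** A symbol determined by $f$. Its price is $\ln(1/q)$, where $q$ is its reference probability.
* **Hint.** A vector $z=u+G$, with $u$ determined by $f$. The reference is $G$ and the price is $|u|^2/2$.
* **Cell.** The cell containing $x$, in a partition that does not involve $f$. It multiplies $L$ by the indicator of that cell. Its price is $\ln(1/q)$, where $q$ is the cell's reference probability.
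* **Probe.** A vector $z=\Delta e+\lambda x+\sqrt\lambda\,G$, with the unit vector $e$ determined by $f$. The reference is $\sqrt\lambda\,G$ and the price is $\Delta^2/\lambda+\lambda|x|^2$.

The density of a probe is
$$\exp\!\big(\langle z,x\rangle-\tfrac\lambda2|x|^2\big)\cdot\exp\!\big(\tfrac\Delta\lambda\langle z,e\rangle-\tfrac{\Delta^2}{2\lambda}\big)\cdot\exp\!\big(-\Delta\langle e,x\rangle\big),\tag{2}$$
and the probe multiplies $L$ by the first factor. By the chain rule, the cost is at most the expected total price.

A protocol is *closed* if the third factors in (2) always multiply to 1. In that case $p(\pi|x)$ equals $L_\pi(x)$ times a factor free of $x$, and $F_\pi$ is the posterior of $x$. Closed protocols can be concatenated.

Let $\sigma(F)$ be the standard deviation of $f$ under $F$. Let $\omega\in(0,1]$ be the constant of Lemma 6 below. Call $F$ *settled* if
$$F\big(|f|<\omega\,\sigma(F)\big)\le\epsilon.$$

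**Lemma 3.** *Suppose that for every $f$ there is a closed protocol of cost at most $K_0$ with*
$$\Pr[F_\pi\text{ is unsettled and }|f(x)|\ge\gamma]\le\epsilon.$$
*Suppose also that these protocols share a reference rule running in time $\mathrm{poly}(|X|,d,K_0)$. Then the conclusion of Theorem 2 holds with error $7\epsilon$ and $K=O_\epsilon(K_0+\sqrt d\,\ell)$.*

**Proof.** Let $F_\pi$ be settled. Let $A_\pi$ consist of the points of its support within Mahalanobis distance $\sqrt{d/\epsilon}$ of its mean. Then $F_\pi(A_\pi)\ge1-\epsilon$.

On $A_\pi$, the function $f/(\omega\sigma(F_\pi))$ ranges over an interval of length $O_\epsilon(\sqrt d)$. By Jackson's theorem, its truncation to $[-1,1]$ is within $\epsilon$ on $A_\pi$ of a polynomial of degree $O_\epsilon(\sqrt d)$ that is bounded by 1 there. If $\sigma(F_\pi)=0$, use the constant $\operatorname{sign}f$ instead.

Let $h_\pi$ be this polynomial times $1_{A_\pi}$, so that $\mathbb E_{F_\pi}|h_\pi-\operatorname{sign}f|\le3\epsilon$. For all other transcripts set $h_\pi=0$. Then $\bar h(x)=\mathbb E[h_\pi(x)\mid x]$ is within $4\epsilon$ of a completion.

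Put $K'=(K_0+1)/\epsilon$ and draw $J=\lceil e^{K'}/\epsilon^2\rceil$ transcripts $\pi_j$ from the reference. Let $\Phi$ consist of the functions $L_{\pi_j}1_{A_{\pi_j}}$ multiplied by all monomials of at most the above degree. Its span contains
$$g(x)=\frac1J\sum_jp(\pi_j|x)\,h_{\pi_j}(x),$$
which satisfies $\mathbb Eg=\bar h$ and $\mathbb E|g(x)|\le1$.

Separating the terms with $p\le e^{K'}$ and bounding their variance gives
$$\mathbb E\|g-\bar h\|_1\le\sqrt{e^{K'}/J}+2\Pr[\ln p(\pi|x)>K'],$$
where the probability is under the protocol. Since $p\ln(1/p)\le1$, we have $\mathbb E(\ln p)_+\le K_0+1$. By Markov's inequality the right side is at most $3\epsilon$. ∎

### 4.2 Splitting an Irregular Measure

Let $F$ have mean $\mu$, and let $D$ be positive definite. Define
$$S=\operatorname{Cov}F+D,\qquad\xi=S^{-1/2}(x-\mu),\qquad Z=\xi\xi^\top+S^{-1/2}DS^{-1/2},$$
so that $\mathbb E_FZ=I$. Let $A$ be a set on which $|\xi|^2\le d^{10}$, and let $1\le\Lambda\le\sqrt d$. We call $F$ *$\Lambda$-regular on $A$* if
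$$\|\mathbb E_F[\psi\,(Z-I)]\|_F^2\le\Lambda\,\mathbb E_F\psi^2\quad\text{for every $\psi$ vanishing off $A$.}\tag{3}$$

Put $\zeta=d^{-20}$, and let $c_0$ be a small absolute constant. A set $E$ is *useful* if
$$\|\mathbb E_F[1_E(Z-I)]\|_F^2\ge c_0\Lambda\,(F(E)+\zeta)/\ell^2.$$
A *split* is the cell message for $\{E,E^c\}$, where $E$ is useful and has reference probability $\min(1/2,F(E)+\zeta)$. Its *gain* is the expected decrease of $\ln\det(\operatorname{Cov}F+D)$ when $x\sim F$.

**Lemma 4.** *If $F$ is not $\Lambda$-regular on $A$, a useful set can be found in polynomial time. The price of a split lies in $[\zeta,20\ell]$. Its gain is at least $\Omega(\Lambda/\ell^3)$ times its expected price under $F$.*

**Proof.** Let $\psi$ be a top singular function of the linear map in (3), with $\mathbb E\psi^2=1$. It equals $1_A\langle U,Z-I\rangle$ divided by the singular value, for some $\|U\|_F=1$. Hence $|\psi|\le2d^{10}$.

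Write $\psi=\int_0^{2d^{10}}(1_{\psi>t}-1_{\psi<-t})\,dt$. If none of these level sets were useful, then
$$\sqrt\Lambda\le\frac{2\sqrt{c_0\Lambda}}{\ell}\int_0^{2d^{10}}\sqrt{\min(1,t^{-2})+\zeta}\,dt=O(\sqrt{c_0\Lambda}),$$
which is false for small $c_0$.

Now let $E$ be useful and put $q=F(E)$. The price bounds are immediate, and the expected price is $O(\ell)(q+\zeta)$.

Let $B=\mathbb E[1_EZ]$ have eigenvalues $b_i\in[0,1]$. After the split, $\operatorname{Cov}+D$ is at most $S^{1/2}BS^{1/2}/q$ on $E$, and at most $S^{1/2}(I-B)S^{1/2}/(1-q)$ on $E^c$. So the gain is at least
$$\sum_i\Big[q\ln\frac q{b_i}+(1-q)\ln\frac{1-q}{1-b_i}\Big]\ge2\|B-qI\|_F^2\ge\frac{2c_0\Lambda(q+\zeta)}{\ell^2},$$
by Pinsker's inequality and the definition of a useful set. ∎

### 4.3 Using Skewness

Under a regular measure, a skewed direction overlaps a small subspace that a cheap hint can locate.

**Lemma 5.** *Fix $\delta\in(0,1)$ and let $d$ be large in terms of $\delta$. Take $D=d^{-2}I$ and $\Lambda=\sqrt d$. Let $F$ be supported in $\{|x|\le d\}$ and be $\Lambda$-regular there. Suppose that $Y=\langle e,x\rangle$, with $|e|=1$, has variance at most 2 and third central moment $\kappa$ with $|\kappa|>\delta$.*

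*Then for some $\beta\in[d^{-1/2},3]$ there is a* skew step, *consisting of a command, a hint and a cell, whose total price is $O(\beta\Lambda\ell^4/\delta^2)$. When $x\sim F$, it lowers the variance of $Y$ by at least $\beta/10$ in expectation.*

**Proof.** Put $u=S^{1/2}e$. Then $Y-\mathbb EY=\langle u,\xi\rangle$, $|u|^2\le3$ and $|\xi|\le2d^2$.

Let $T(z)=\mathbb E[\langle z,\xi\rangle\xi\xi^\top]$. Since $\mathbb E\xi=0$, (3) gives $\|T(z)\|_F^2\le\Lambda|z|^2$. The third-moment tensor is symmetric, so for the standard basis $(e_i)$,
$$z^\top\Big(\sum_iT(e_i)^2\Big)z=\|T(z)\|_F^2\le\Lambda|z|^2.$$
For symmetric matrices $A_i$ of order at most $d$, we have $\mathbb E\|\sum G_iA_i\|\le(2\ln(2d)\|\sum A_i^2\|)^{1/2}$ [20, Theorem 4.1.1]. Hence, with probability at least $1/2$,
$$\|T(G)\|\le\nu:=\sqrt{8\Lambda\ln(2d)}.\tag{4}$$

Let $u_t$ be the projection of $u$ on the eigenvectors of $T(u)$ whose eigenvalues have modulus at least $t$. As $\kappa=u^\top T(u)u$, we have $\int_0^{\sqrt{3\Lambda}}|u_t|^2dt\ge\delta$. The range $t\le\delta/6$ contributes at most $\delta/2$. So some $t\le\sqrt{3\Lambda}$ satisfies $t\beta\ge\delta/\ell$ with $\beta=|u_t|^2$. In particular $\beta\ge d^{-1/2}$.

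Let $a$ be the least power of two that is at least $12\nu/(t\sqrt\beta)$. Then $1\le a\le d$ and $a^2=O(\beta\Lambda\ell^3/\delta^2)$. The step consists of three messages.

1. A command announces $a$, at price $O(\ell)$.
2. The hint is $z=au+G$. Let $V$ be spanned by the eigenvectors of $T(z)$ whose eigenvalues have modulus above $2\nu$.
3. If $\dim V\le a^2$, the cell gives the coordinates of $\xi$ in an orthonormal basis of $V$, rounded to multiples of $d^{-2}$. The reference is uniform on the cells. Otherwise the partition is trivial.

The total price is $O(a^2\ell)$.

Assume (4). By Weyl's inequality, $\dim V\le\|aT(u)\|_F^2/\nu^2\le a^2$.

Write $u_t=T(u)u'$ with $|u'|\le\sqrt\beta/t$. Since $au_t=T(z)u'-T(G)u'$, the component of $u_t$ orthogonal to $V$ has norm at most $3\nu|u'|/a\le\beta/4$. Let $u_V$ be the projection of $u$ on $V$. Then
$$\beta=\langle u,u_t\rangle\le|u_V|\sqrt\beta+\sqrt3\,\beta/4,$$
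so $|u_V|\ge\sqrt\beta/2$.

The variable $U=\langle u_V,\xi\rangle/|u_V|$ has variance at most 1, and it varies by at most $1/d$ within a cell. Also $|\mathbb E[\xi\xi^\top]u-u|=d^{-2}|S^{-1/2}e|\le1/d$. Thus $\operatorname{Cov}(Y,U)\ge\sqrt\beta/2-1/d$. By Cauchy–Schwarz,
$$\operatorname{Var}\mathbb E[Y\mid\text{cell}]\ge(\sqrt\beta/2-3/d)^2\ge\beta/5.$$
The left side is the expected decrease of the variance, and (4) holds with probability at least $1/2$. ∎

### 4.4 Reducing the Variance

The next lemma turns approximate Gaussian exponential moments into anti-concentration. Put $R_0=1+\epsilon^{-1/2}$.

**Lemma 6.** *There are $\omega\in(0,1]$, an integer $q_0\ge1$ and $A_0<\infty$, depending only on $\epsilon$, with the following property. For each $|y_0|\le R_0$ there is a nonnegative function $\phi(y)=\sum_sc_se^{sy}$, with $s$ ranging over $q_0^{-1}\mathbb Z\cap[1/2,1]$, such that*
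$$\sum_s|c_s|\le A_0,\qquad\phi\ge1\text{ on }[y_0-\omega,y_0+\omega],\qquad\mathbb E_{N(0,1)}\phi\le\epsilon/2.$$

**Proof.** Consider the measure $N(0,1)$ plus a unit atom at $y_0$. The functions $e^{sy}$ with rational $s\in[1/4,1/2]$ span a dense subspace of its $L^2$ space. Indeed, a function orthogonal to them has an entire Laplace transform that vanishes identically.

Approximating $2\cdot1_{\{y_0\}}$ gives a combination $\psi$ with $\psi(y_0)>1$ and $\mathbb E_{N(0,1)}\psi^2\le\epsilon/2$. Then $\phi=\psi^2$ exceeds 1 near $y_0$. By compactness, finitely many such functions serve all of $[-R_0,R_0]$. ∎

**Lemma 7.** *There is $c=c(\epsilon)>0$ such that from every unsettled measure $P$ there is a closed protocol, called a* round, *of cost $O_\epsilon(\sqrt d\,\ell^4)$ with*
$$\mathbb E\,\sigma(F_\pi)\le(1-c)\,\sigma(P).$$
*Its reference rule runs in time $\mathrm{poly}(|X|,d)$.*

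The idea is to tilt the measure slowly in the direction of $f$ and then back, taking a skew step whenever skewness appears. If the variance of $f$ never moves, then $f$ has Gaussian exponential moments, so $P$ was settled.

**Proof.** Choose coordinates on the affine hull of the support in which $P$ has mean 0 and covariance $I$. Write $f=\sigma(P)(Y-y_0)$, where $Y=\langle e,x\rangle$ and $|e|=1$. Let $m,v,\kappa$ be the mean, variance and third central moment of $Y$ under the current measure $F$.

Let $\theta>0$ be small in terms of $\epsilon$, and put
$$\delta=\theta/16,\quad N=q_0d^7,\quad\lambda=1/(N\sqrt d),\quad\Lambda=\sqrt d,\quad D=d^{-2}I.$$
A cap $K_1=O_\epsilon(\sqrt d\,\ell^4)$ is fixed below.

**The round.** A first cell message, of price $\ln2$, says whether $|x|\le d$. If not, which has probability at most $1/d$, the round halts and ends.

Otherwise the round contains $2N$ probes. The first $N$ have $\Delta=1/N$ and the rest have $\Delta=-1/N$. Until all are sent, we repeatedly perform the first applicable action below.

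1. If $v>2$, or the total price of splits and skew steps exceeds $K_1$, *halt* and send all remaining probes.
2. If $F$ is not $\Lambda$-regular on its support, split it.
3. If $|\kappa|>\delta$, take a skew step.
4. Send the next probe.

The increments $\Delta$ sum to zero, so the round is closed. Every split has price at least $\zeta$, so there are at most $d^{22}$ iterations. The reference is cut off after that many.

Each iteration opens with a command. Actions 2 and 4 share a default command, because the choice between them does not involve $f$. The default has reference probability $1-d^{-22}$, and the $O(\ell)$ other commands share the remainder equally. So the defaults have total price $O(1)$, and each other command has price $O(\ell)$.

The probes have total price $2\sqrt d+2|x|^2/\sqrt d$, whose mean is at most $4\sqrt d$. Splits and skew steps exceed the cap by at most the price of one step. This proves the cost bound.

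**An auxiliary law.** During the round, $F$ is not the posterior of $x$. We therefore define a second law $Q$ on transcripts. Under $Q$, each cell is generated from a fresh $x\sim F$. Each probe is generated from a fresh $x\sim F^\Delta$, where $F^\Delta\propto e^{\Delta Y}F$. Commands and hints are unchanged.

By (2), a probe under $Q$ consists of a deterministic *tilt* from $F$ to $F^\Delta$, followed by a Bayesian update. A cell is a Bayesian update as well.

Let $s_t$ be the sum of the increments $\Delta$ up to time $t$. Let $W_t$ be the product of the corresponding normalizers $\mathbb E_Fe^{\Delta Y}$. By induction on messages, the true joint law of the transcript and $x$ is
$$Q(d\pi)\,W_t\,e^{-s_tY(x)}F_\pi(x).$$
Hence, for any stopping time $t$ and any event $B$ determined by that time,
$$\mathbb E[e^{s_tY}1_B]=\mathbb E_Q[W_t1_B].\tag{5}$$

Let $\tau$ be the time of halting, or the end of the round if it never halts. Every tilt before $\tau$ starts from a regular measure with $v\le2$ and $|\kappa|\le\delta$. Since $|Y|\le d$, a tilt changes $\ln W$, $m$ and $v$ by
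$$\Delta m,\qquad\Delta v,\qquad\Delta\kappa,\tag{6}$$
respectively, each up to $O(\Delta^2d^4)$. These errors total $o(1)$.

Let $M_t$ be the total change of $m$ caused by Bayesian updates. Let $V_t$ be $v_t+3\delta$ minus the total change of $v$ caused by tilts. For $t\le\tau$, (6) gives $v_t\le V_t\le v_t+6\delta$.

By the law of total variance, up to time $\tau$ both $M_t$ and $V_t+M_t^2$ are $Q$-martingales, and $V_t$ is a supermartingale. They start from $M_0=0$ and $V_0=1+3\delta$. In particular $\mathbb E_QM_\tau^2\le2$.

**The cap is rarely reached.** After the first message, the potential $\ln\det(\operatorname{Cov}F+D)$ stays in an interval of length $O(d\ell)$. It is concave in $F$, so updates do not increase its mean. By concavity of $\ln\det$, a tilt increases it by at most
$$\mathbb E_{F^\Delta}|\xi|^2-\mathbb E_F|\xi|^2=\Delta\operatorname{tr}T(u)+O(\Delta^2d^6),$$
in the notation of Lemma 5. Regularity gives $|\operatorname{tr}T(u)|\le\sqrt{3d\Lambda}$, so all tilts together add $O(d)$.

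By Lemma 4, the splits therefore have expected total price $O(\sqrt d\,\ell^4)$ under $Q$. Updates lower $v$ by an expected total of $\mathbb E_QM_\tau^2\le2$. By Lemma 5, the skew steps have expected total price $O(\sqrt d\,\ell^4/\delta^2)$. We can thus choose $K_1=O(\sqrt d\,\ell^4/\delta^3)$ so that it is exceeded with $Q$-probability at most $\delta$.

**The variance must move.** We claim that
$$\mathbb E_Q\sqrt{v_\tau}<1-\theta.\tag{7}$$
Suppose not. Both $V_t$ and $\sqrt{V_t}$ are supermartingales. So every stopping time $t\le\tau$ satisfies
$$\mathbb E_Q(\sqrt{V_t}-1)^2\le3\delta+2\theta\le3\theta.$$
Also $\mathbb E_QM_\tau^2=V_0-\mathbb E_QV_\tau\le3\theta$.

Put $\alpha=\theta^{1/3}$. Say that the round *fails* at the first time $\tau'$ when it halts, or $|\sqrt V-1|>\alpha$, or $|M|>\alpha$. Let $B$ be the event that it has not failed by the $N$th probe. The bounds above give $Q(B^c)=O(\alpha)$.

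In this first half of the round, $v=1+O(\alpha)$ before failure. By (6), $m=s+O(\alpha)$ before failure, and $\ln W=s^2/2+O(\alpha)$ up to and including the time of failure. Therefore (5) gives
$$\mathbb E[e^{s_{\tau'}Y}1_{B^c}]=O(\alpha).\tag{8}$$

Fix $s\in q_0^{-1}\mathbb Z\cap[1/2,1]$. Let $B_s\supseteq B$ be the event that the round has not failed by the $(sN)$th probe. By (5),
$$\mathbb E[e^{sY}1_{B_s}]=e^{s^2/2}+O(\alpha).$$
On $B_s\setminus B$ we have $s\le s_{\tau'}\le2s$, and so $e^{sY}\le e^{s_{\tau'}Y}+e^{s_{\tau'}Y/2}$. By (8) and Cauchy–Schwarz,
$$\mathbb E[e^{sY}1_B]=e^{s^2/2}+O(\sqrt\alpha).$$

As $P$ is unsettled, Chebyshev's inequality forces $|y_0|\le R_0$. Lemma 6 and (8) now give
$$P(|Y-y_0|<\omega)\le\mathbb E[\phi(Y)1_B]+\Pr[B^c,\ |Y|\le R_0+1]\le\frac\epsilon2+O\big(A_0\sqrt\alpha+\alpha e^{R_0}\big).$$
For small $\theta$ this is at most $\epsilon$, so $P$ is settled. This contradiction proves (7).

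**Back to the true law.** By (7), the event $\sqrt{v_\tau}\le1-\theta/2$ has $Q$-probability at least $\theta/2$. On it, the round was not halted by $v>2$. The other causes of halting have probability at most $\delta+1/d\le\theta/8$. By Doob's inequality, $\max_{t\le\tau}|M_t|>4/\sqrt\theta$ has probability at most $\theta/8$.

On what remains, an event of $Q$-probability at least $\theta/4$, the round never halts and $|m|\le4/\sqrt\theta+5$ throughout. There the final value of $\ln W$ is at least $-8/\sqrt\theta-11$, by (6).

At the end of the round $s=0$. So by (5), the true probability that $\sqrt v\le1-\theta/2$ is at least some $c_1(\epsilon)>0$. Finally, the last value of $v$ is a posterior variance, so $\mathbb Ev\le1$ and
$$\mathbb E\sqrt v=\tfrac12\big(1+\mathbb Ev-\mathbb E(\sqrt v-1)^2\big)\le1-c_1\theta^2/8.\qquad∎$$

A *phase of length $t$* runs rounds until the measure is settled or $t$ rounds have been used. Before each round, a command of price $\ln 2$ says whether to continue.

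For an unsettled $F$, Chebyshev's inequality gives $\mathbb E_F|f|\le3\sigma(F)/\sqrt\epsilon$. So a phase started from $P$ satisfies
$$\mathbb E\big[|f(x)|\,1\{F_\pi\text{ is unsettled}\}\big]\le3\epsilon^{-1/2}(1-c)^t\sigma(P).\tag{9}$$

### 4.5 Real Features

**Proof of Theorem 2 for real features.** Here $\sigma(P_0)\le1$. By (9) and Markov's inequality, one phase of length $O_\epsilon(\log(2/\gamma))$ meets the hypothesis of Lemma 3. Its cost is $O_\epsilon(\sqrt d\,\ell^4\log(2/\gamma))$. Rescaling $\epsilon$ completes the proof. ∎

### 4.6 Integer Features

Now the margin may be exponentially small. We use splits to ensure that each short phase has a fair chance of ending in a settled measure. Integrality will bound the total price of these splits.

**Proof of Theorem 2 for integer features.** Put $\Lambda=d^{1/4}\sqrt b$ and $\rho=d^{-30}$. Let $P$ be the current measure, with covariance $\Sigma$ on the affine hull of its support. Its *inliers* $A$ are the support points within squared Mahalanobis distance $d^{10}$ of the mean. Thus $P(A^c)\le d^{-9}$. Call $P$ *proper* if its inliers affinely span the hull.

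Use Section 4.2 with $D=\rho\Sigma$, and repeatedly perform the first applicable action below.

1. If $P$ is not proper, a cell message says whether $x$ lies in the hull of $A$. The answer "no" has reference probability $1/d$ and ends the protocol.
2. If $P$ is not $\Lambda$-regular on $A$, split it.
3. If $\|\mathbb E[1_{A^c}Z]\|\ge1/2$, split on $A^c$, which is then useful.
4. Run a phase of length $O_\epsilon(\ell)$, with its own parameters from Lemma 7. A command then ends the protocol if the result is settled or $J$ phases have been run.

Action 1 lowers the dimension, so it occurs at most $d$ times. Its total price is $O(\ell)$, and it ends the protocol with probability at most $d^{-8}$. Every split shrinks the support, so there are at most $|X|$ of them.

**Number of phases.** At action 4, suppose $P$ is unsettled. Write $f=\sigma(P)(Y-y_0)$, with $Y$ of mean 0 and variance 1.

Since action 3 does not apply, $\mathbb EY^21_A\ge1/3$. Inequality (3) with $\psi=Y^21_A$ gives
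$$\mathbb EY^41_A-1\le(1+\rho)\sqrt{\Lambda\,\mathbb EY^41_A},$$
so $\mathbb EY^41_A=O(\Lambda)$. By Cauchy–Schwarz, $P(|Y|\ge1/2)=\Omega(1/\Lambda)$.

If $|y_0|\le1/4$, it follows that $P(|f|\ge\sigma(P)/8)=\Omega(1/\Lambda)$. If $|y_0|>1/4$, Cantelli's inequality bounds this probability below by $1/65$.

By (9), a phase of length $O_\epsilon(\ell)$ has
$$\Pr[|f|\ge\sigma(P)/8\text{ and }F_\pi\text{ is unsettled}]\le d^{-2}.$$
So each phase ends in a settled measure with probability $\Omega(1/\Lambda)$. With $J=O_\epsilon(\Lambda)$, the protocol ends unsettled with probability at most $\epsilon$. The phases cost $O_\epsilon(\Lambda\sqrt d\,\ell^5)$ in total.

**Price of the splits.** Let the hull of $P$ have dimension $r$. Express $\Sigma$ in a basis of the lattice of integer vectors parallel to the hull, and define
$$\varphi(P)=\ln\det\Sigma+r\ln(4d^{10}/\rho).$$
This lattice has covolume at least 1, so $\varphi(P)=O(d(b+\ell))$.

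Let $P$ be proper. Let $P''$ be supported within its support, with covariance $\Sigma''$ and hull dimension $r-j$. Choose the lattice basis so that its first $r-j$ vectors form a basis of the lattice of $P''$.

Consider differences of inliers of $P$. Their last $j$ coordinates form integer vectors that span $\mathbb R^j$ and have squared $\Sigma_{22}^{-1}$-norm at most $4d^{10}$. Hadamard's inequality gives
$$\det\Sigma_{22}\ge(4d^{10})^{-j}.$$
The case $j=r$ shows that $\varphi(P)\ge0$.

Taking a Schur complement, $\det(\Sigma''+\rho\Sigma)\ge\rho^j\det\Sigma_{22}\det\Sigma''_{11}$. Hence
$$\varphi(P'')\le\varphi(P)+\ln\det(\Sigma^{-1}\Sigma''+\rho I).\tag{10}$$

Apply (10) from each proper measure to the next. When action 1 ends the protocol, we apply it to the proper measure that the answers "yes" would have produced.

Each use of action 1 enlarges the covariance by a factor of at most $(1-d^{-9})^{-1}$. These factors add at most 1 to (10) over the whole run. Apart from them, a phase raises $\mathbb E\varphi$ by at most $d\rho$, by concavity. A split lowers $\mathbb E\varphi$ by at least its gain minus $d\rho$, which is at least half its gain.

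So the expected total gain is $O(d(b+\ell))$. By Lemma 4, the splits have expected total price $O(d(b+\ell)\ell^3/\Lambda)$.

The whole protocol is closed and costs $O_\epsilon(d^{3/4}\sqrt b\,\ell^5)$. Lemma 3 and a rescaling of $\epsilon$ complete the proof. ∎

## 5. Conclusions and Future Work

At any fixed accuracy and inverse polynomial margin, the noise tolerance of 0–1 risk minimization for linear classifiers is attainable in time $2^{\tilde O(\sqrt d)}$. This holds for every feature distribution and every kind of label noise. The hinge loss is not noise tolerant over linear functions [2], but it suffices once the features can approximate the classifier itself.

The results have three limitations. First, the constant $C$ comes from a compactness argument, and we have not obtained an exponent polynomial in $1/\epsilon$. Second, for unrestricted weights on integer features we reach $d^{3/4}$ rather than $\sqrt d$. Third, for real features the exponent grows with $\log(1/\gamma)$, so a subexponential bound with no dependence on the margin remains open.
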